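# Instance-Optimal Linear Bandits with Instantaneous Constraints in Discrete Feature Spaces: The Exact Regret Constant and Its Computational Price

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the asymptotically optimal regret of linear bandits that must respect an unknown linear constraint in every round. We assume finitely many actions, Gaussian noise, and initially known safe actions that span $\mathbb R^d$. The probability of ever violating the constraint must be at most $T^{-\kappa}$. At almost every instance, we show that the optimal regret among consistent policies is $(c^*+o(1))\log T$, and one policy attains it without knowing any safety margin. The constant $c^*$ involves a minimum over the *orders* in which actions are certified safe. This makes optimal exploration hard even though maximizing over the action list is trivial. Under the randomized Exponential Time Hypothesis, $c^*$ cannot be approximated in polynomial time within a factor $d/\log^{11}d$. Under the same hypothesis, every polynomial-time safe learner loses this factor in regret on some instances. The approximation factor is tight up to logarithms: greedy planning with polynomially many convex programs loses only $O(d\log(3\chi))$, where $\chi$ is a condition number that is polynomial in $d$ on the hard instances.

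## 1 Introduction

In a linear bandit with an instantaneous hard constraint, each action has an unknown linear reward and an unknown linear cost. The cost must stay below a threshold in every round. Doses, investment levels and operating modes often come from a finite list, so the learner cannot approach a promising action in arbitrarily small steps.

The paper *Provably Efficient Linear Bandits with Instantaneous Constraints in Non-Convex Feature Spaces*, cited as [NCS], identified the resulting difficulty. The learner may have to play a poor action many times only to establish that a better one is safe. That paper enlarges the exploration bonus and obtains $\tilde O(\sqrt T)$ regret under local assumptions with parameters $\epsilon$ and $\iota$. It leaves a gap between its bounds, tunes its algorithm using $\iota$, and points to computation as the next obstacle.

This raises a question: **what is the least regret that a safe learner can have on a given problem, and can an efficient learner attain it?**

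Without a constraint, the answer is classical. The optimal coefficient of $\log T$ is the value of a convex program, which prescribes how often to sample each action (Graves & Lai, 1997; Lattimore & Szepesvári, 2017). Under a hard constraint, sample counts no longer describe a strategy. Suppose the highest of three doses is optimal. Playing it would reveal its safety at no regret, but this evidence arrives too late to justify the first play. The learner must certify it from the lowest dose, or certify the middle dose and continue from there. In high dimension there are exponentially many such routes.

**Our contribution.** All results concern the finite Gaussian model of Section 2, in which the known safe actions span the space.

**1.** We find the exact regret constant $c^*$. One safe policy attains it, and no safe consistent policy improves on it, at almost every instance (Theorems 1 and 2).

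**2.** We give a greedy planner whose asymptotic regret is within a factor $8d\log_2(3\chi)$ of $c^*$ (Theorem 3).

**3.** Under the randomized Exponential Time Hypothesis, we show that a factor $d/\operatorname{polylog}d$ is unavoidable in polynomial time. This holds both for computing $c^*$ and for the regret of arbitrary safe learners at a polynomial horizon (Theorem 4).

**Related works.** Amani et al. (2019), Moradipari et al. (2021) and Pacchiano et al. (2024) bound regret on convex or star-convex sets. Hutchinson et al. (2024) add gap-dependent bounds, and Roknilamouki et al. (2025) treat non-convex linear MDPs. Chen et al. (2022) and Gangrade et al. (2024) obtain logarithmic or polylogarithmic regret while allowing violations. Wang et al. (2022) study best-arm identification with safe dose escalation. Iterated expansion of a certified set appears in Sui et al. (2015). To our knowledge, no earlier work gives the exact constant without violations, or a computational lower bound of this kind.

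Our change of measure follows Lai & Robbins (1985). The estimate, execute and recover structure of our policy follows Lattimore & Szepesvári (2017). We use the standard linear test for a convex Gaussian hypothesis (see Goldenshluger et al., 2015) and the determinant potential of Abbasi-Yadkori et al. (2011).

The hardness proof passes through the minimum monotone satisfying assignment problem (Alekhnovich et al., 2001). It combines birthday repetition (Aaronson et al., 2014; Babichenko et al., 2016), the container argument of Kleitman & Winston (1982), and a random encoding in the spirit of Umans (1999).

## 2 Problem Formulation

We identify actions with their features. The feature space $\mathcal F\subset\mathbb R^d$ consists of $K$ vectors of norm at most one, including $0$. An instance is a pair $\omega=(\theta,\gamma)$ of reward and cost parameters.

**Notations.** Let $\ell=\log T$, with $T\ge3$, and let $\mu_\omega(x)=(\langle\theta,x\rangle,\langle\gamma,x\rangle)$. For a $d\times d$ matrix $V\succeq0$, write
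$$\|\omega\|_V^2=\theta^\top V\theta+\gamma^\top V\gamma,\qquad \operatorname{dist}_V(\omega,E)=\inf_{\omega'\in E}\|\omega'-\omega\|_V .$$
The distance to the empty set is $\infty$.

**Assumption 1 (Gaussian linear model).** *The instance lies in a known bounded open convex set $\Omega\subset\mathbb R^{2d}$. Playing $X_t$ reveals $Y_t=\mu_\omega(X_t)+\xi_t$, where the $\xi_t\sim\mathcal N(0,I_2)$ are independent.*

The norm bounds in [NCS] correspond to taking $\Omega$ to be a product of two balls.

**Instantaneous hard constraint.** An action is safe if $\langle\gamma,x\rangle\le\tau$, where $\tau>0$ is known. Fix $\kappa>0$. A policy may know $T$ and may randomize. It is *$\kappa$-safe* if, for every $T$ and every $\omega\in\Omega$, the probability that it ever plays an unsafe action is at most $T^{-\kappa}$.

**Performance metric.** Let $x^*$ be a safe action of largest reward. Define
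$$\Delta_\omega(x)=\max\{0,\langle\theta,x^*-x\rangle\},\qquad \operatorname{Regret}(T)=\sum_{t=1}^T\Delta_\omega(X_t).$$
This is the usual regret when no violation occurs, and violations earn no credit.

An instance is *nondegenerate* if no action has cost exactly $\tau$. A policy is *consistent* if $\mathbb E\operatorname{Regret}(T)=o(T^a)$ for every $a>0$ at every nondegenerate instance.

**Initial safe actions.** A *seed* is an action that is safe for every instance in $\Omega$.

**Assumption 2 (Spanning seeds).** *There are seeds $s_1,\dots,s_d$ with $\sum_i s_is_i^\top\succeq\epsilon^2I$ for some $\epsilon>0$.*

The Local Point Assumption of [NCS] places a seed on the ray through every action. It therefore implies Assumption 2 on the span of $\mathcal F$, possibly with a different $\epsilon$.

## 3 Certification in Discrete Feature Spaces

The following open convex sets contain the instances in which $x$ is unsafe, and those in which $y$ is strictly safe and better than $x$:
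$$U(x)=\{\omega'\in\Omega:\langle\gamma',x\rangle>\tau\},$$
$$B(y,x)=\{\omega'\in\Omega:\langle\gamma',y\rangle<\tau,\ \langle\theta',y-x\rangle>0\}.$$
Put $\mathcal E(x)=\{U(x)\}\cup\{B(y,x):y\ne x\}$. If $x$ is not an optimal safe action at a nondegenerate instance, then that instance belongs to a member of $\mathcal E(x)$.

We say that $V$ *certifies* $x$ at $\omega$ if $\operatorname{dist}^2_V(\omega,U(x))\ge2\kappa$. Seeds are always certified, unsafe actions never are, and increasing $V$ preserves certification.

**Definition 1 (Schedules).** *A schedule is a finite sequence $(x_1,t_1),\dots,(x_n,t_n)$ of actions and durations $t_i\ge0$. Its size is $n+\sum_it_i$, and its designs are $V_i=\sum_{j\le i}t_jx_jx_j^\top$. At an instance $\omega$ with a unique optimum $x^*$, it is feasible if:*

- ***(S)*** *$V_{i-1}$ certifies $x_i$ for every $i$;*
- ***(O)*** *$x^*$ occurs in the schedule, and $\operatorname{dist}^2_{V_n}(\omega,E)\ge2$ for every $E\in\mathcal E(x^*)$.*

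*Its cost is $\sum_it_i\Delta_\omega(x_i)$. We define $c^*(\omega)$ as the infimum of the costs of feasible schedules.*

Durations are measured in units of $\log T$ rounds. Condition (O) plays the role of the Graves–Lai constraint. Condition (S) requires the evidence for an action to precede its first use. Squared distance is concave in $V$, so each fixed order of first uses gives a convex program, and $c^*$ is the least of their values.

**Definition 2 (Regular instances).** *Let $A=\{\omega'\in\mathbb R^{2d}:\mu_{\omega'}(x^*)=\mu_\omega(x^*)\}$. A nondegenerate instance with a unique optimum is regular if each set $U(y)$ or $B(y,x^*)$ whose closure meets $A$ also meets $A$ itself.*

**Remark 1.** Lebesgue-almost every instance is regular. Ties and degeneracies lie on finitely many hyperplanes. The last condition is automatic if $x^*=0$. Otherwise, $\omega'\mapsto\mu_{\omega'}(x^*)$ maps each listed set onto an open convex subset of $\mathbb R^2$. The condition can fail only when $\mu_\omega(x^*)$ is on the boundary of one of these images, which is a null set.

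## 4 Our Approach

Algorithm 1 takes a planner as a subroutine and stops when the horizon is reached. Set
$$\rho=\ell^{2/5},\qquad \lambda=\Big(1+\frac{\rho+2}{\sqrt{2\min\{\kappa,1\}\,\ell}}\Big)^2,\qquad \beta=\frac{\sqrt{2\log(2KT^{1+\kappa})}}{\epsilon\,\ell}.$$

---
**Algorithm 1: Plan and Certify**

1. Play each $s_i$ for $\lceil\sqrt\ell\rceil$ rounds and compute the least-squares estimate $\hat\omega$. Go to line 5 unless $\hat\omega\in\Omega$ and it has a unique optimum $\hat x$.
2. Ask the planner for a schedule feasible at $\hat\omega$ and of size at most $\ell^{1/10}$. If it returns none, go to line 5.
3. For each $(x_i,t_i)$ in order, test $U(x_i)$. If the test fails, go to line 5. Otherwise play $x_i$ for $\lceil\lambda t_i\ell\rceil$ rounds.
4. Test every $E\in\mathcal E(\hat x)$. If all tests pass, play $\hat x$ in all remaining rounds. Otherwise go to line 5.
5. *Recovery.* Play each $s_i$ for $\lceil\ell^2\rceil$ rounds and compute $(\tilde\theta,\tilde\gamma)$ by least squares from these samples alone. Among $0$ and the actions with $\langle\tilde\gamma,x\rangle+\beta\le\tau$, commit to one maximizing $\langle\tilde\theta,x\rangle$.
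---

**Testing a set.** Passing a test means that the data rule out the set. The empty set always passes. For nonempty $E$, let $W=\sum_tX_tX_t^\top$, summed over the rounds played so far in line 3. Choose $\omega_E\in\overline E$ minimizing $R=\|\omega_E-\hat\omega\|_W$. Feasibility ensures $R>0$. The test passes if
$$Z_E=\frac1R\sum_t\big\langle\mu_{\omega_E-\hat\omega}(X_t),\ Y_t-\mu_{\hat\omega}(X_t)\big\rangle\le\rho,$$
where the sum runs over the same rounds.

**Exact planner.** Search the finitely many schedules of permitted size whose durations are multiples of $1/\ell$. Return a cheapest feasible one.

**Greedy planner.** At the input instance, let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest gaps of safe suboptimal actions. Given $b,M>0$, put $t(x^*)=M$, and put $t(y)=b/\Delta(y)$ for the other safe actions. The procedure $\operatorname{Greedy}(b,M)$ is as follows.

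- Start with the steps $(s_i,b/\Delta_{\max})$ for $i=1,\dots,d$.
- While the current design $V$ certifies some $y$ with $t(y)\,y^\top V^{-1}y>1$, append $(y,t(y))$.
- Finally append $(x^*,0)$.

The planner sets $M=\ell^{1/20}$ and tries $b=1/M,2/M,4/M,\dots$ up to $M$. It returns the first feasible output of permitted size.

## 5 Analysis

### 5.1 Main results

Assumptions 1 and 2 hold throughout.

**Theorem 1 (Upper bound).** *Algorithm 1 with the exact planner is $\kappa$-safe and consistent. At every nondegenerate instance with a unique optimum,*
$$\limsup_{T\to\infty}\frac{\mathbb E\operatorname{Regret}(T)}{\log T}\le c^*(\omega)<\infty .$$

**Theorem 2 (Lower bound).** *For every $\kappa$-safe consistent policy, every regular instance $\omega$, and every $c<c^*(\omega)$,*
$$\mathbb P_\omega\big(\operatorname{Regret}(T)\le c\log T\big)\to0 .$$
*In particular, $\liminf_T\mathbb E\operatorname{Regret}(T)/\log T\ge c^*(\omega)$.*

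Theorem 2 does not assume that the policy maintains a certified set. The ordering condition (S) is a consequence of safety.

**Theorem 3 (Greedy planning).** *The greedy planner solves $O(K^2)$ convex distance problems for each of $O(1+\log\log T)$ budgets. With this planner, Algorithm 1 is $\kappa$-safe and consistent. At every nondegenerate instance with a unique optimum,*
$$\limsup_{T\to\infty}\frac{\mathbb E\operatorname{Regret}(T)}{\log T}\le8d\log_2(3\chi)\,c^*(\omega),\qquad \chi=\frac{\Delta_{\max}}{\epsilon^2\Delta_{\min}} .$$

We use the randomized Exponential Time Hypothesis (rETH) in the following form: no bounded-error randomized algorithm decides 3-SAT with $n$ clauses in time $2^{o(n)}$ (see Impagliazzo et al., 2001).

**Theorem 4 (Computational lower bound).** *Assume rETH. Let $\kappa=1$, and let $\Omega$ be the product of two open unit balls. There is a family of problems $(\mathcal F,\tau,\omega)$ with rational data, regular $\omega$, and*
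$$\tau=\epsilon=d^{-6},\qquad \chi\le4d^{12},\qquad d<K\le\exp(O(\log^5d)),$$
*for which the following hold.*

*(a) No randomized algorithm running in time $\operatorname{poly}(K)$ approximates $c^*(\omega)$ on this family within a factor $d/\log^{11}d$, even when it is given $\omega$.*

*(b) Consider any $1$-safe learner that takes $(\mathcal F,\tau,T)$ as input and runs in time $\operatorname{poly}(K,T)$. There are problems in the family, with arbitrarily large $d$, on which its expected regret at $T=Kd^{22}$ is at least $d/\log^{11}d$ times that of some $1$-safe consistent policy.*

On this family the factor in Theorem 3 is $O(d\log d)$. Polynomial-time planning therefore cannot improve its dependence on $d$ by more than logarithmic factors.

**Comparison with [NCS].** That paper gives finite-time bounds and also covers infinite feature spaces and sub-Gaussian noise. In the finite Gaussian case, Theorems 1 and 2 match in the leading constant, and the policy needs no margin as input. The computational concern in [NCS] is the maximization step. Theorem 4 shows a separate obstacle, since on our instances maximization is a scan of the input list.

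### 5.2 The effect of order

**Toy example.** Let $d=1$ and $\Omega=(-1,1)^2$. The nonzero doses are $x_1<\dots<x_J=1$, with $x_1=\epsilon\le\tau<x_2$. Take $\theta>0$ and $0<\gamma<\tau$, and let $\iota=\tau-\gamma$.

Dose $j\ge2$ is certified exactly when $V\ge v_j=2\kappa/(\tau/x_j-\gamma)^2$. A unit of design from dose $j$ costs $\theta(1-x_j)/x_j^2$, which decreases with $j$. It is therefore optimal to use the highest certified dose. Condition (O) is then met for free by playing $x_J$. With $v_1=0$,
$$c^*=\sum_{j<J}\frac{\theta(1-x_j)}{x_j^2}\,(v_{j+1}-v_j).$$
Two doses give $c^*=2\kappa\theta(1-\epsilon)/(\epsilon\iota)^2$. If consecutive doses double, then $c^*\le8\kappa\theta\log_2(1/\epsilon)/\iota^2$. A program constraining only the final design would return zero in both cases, because the optimal dose would certify itself.

### 5.3 Outline of proof

**Step 1.** The tests protect the learner whatever the quality of the estimate.

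**Lemma 1.** *Condition on $\hat\omega$, and draw in advance all observations that line 3 could use. Then $Z_E$ is Gaussian with variance one and mean at most $\|\omega-\hat\omega\|_W$. If $\omega\in E$, a test in line 3 passes with probability at most $e^{-2}T^{-\kappa}$, and a test in line 4 passes with probability at most $1/T$.*

**Lemma 2.** *Algorithm 1 is $\kappa$-safe and consistent with any planner. This remains true if $\rho=2\sqrt\ell$ and lines 1–2 are replaced by a fixed guess $\hat\omega$ and a fixed schedule feasible at $\hat\omega$.*

**Step 2.** When the estimate is accurate, the tests rarely interrupt the plan.

**Lemma 3.** *Let $\omega$ be nondegenerate with a unique optimum. Suppose that, for large $T$ and all $\|\hat\omega-\omega\|\le\ell^{-1/5}$, the planner returns a schedule of cost at most $c$ at $\hat\omega$. Then $\limsup_T\mathbb E\operatorname{Regret}(T)/\ell\le c$.*

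**Step 3.** The greedy design dominates the design of every sufficiently cheap schedule.

**Lemma 4.** *The output of $\operatorname{Greedy}(b,M)$ costs at most $bd(3+2\log_2\chi)$. It is feasible if some feasible schedule has cost at most $b/2$ and total duration at most $M/2$ on $x^*$.*

**Step 4.** The hardness result rests on a combinatorial gap. A *requirement* is a family of nonempty subsets of $[D]=\{1,\dots,D\}$, called *terms*. A set $S\subseteq[D]$ *satisfies* the requirement if it contains one of its terms.

**Lemma 5.** *A randomized algorithm running in time $2^{o(n)}$ maps a 3-CNF formula with $n$ clauses to $2D$ requirements on $[D]$ and an integer $w=O(\log^5D)$. Here $D\to\infty$ with $n$, and there are at most $\exp(O(\log^5D))$ terms. With probability $1-o(1)$:*

- *if the formula is satisfiable, some set of size at most $w$ satisfies every requirement;*
- *otherwise, no set of size at most $D/2$ does.*

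We represent each element of $[D]$ by a direction that is expensive to measure. Each term becomes a pair of actions that can be certified only after its directions have been measured. Reaching the optimum cheaply requires using these actions for every requirement.

## 6 Conclusion

For finite Gaussian linear bandits with spanning seeds, the optimal coefficient of $\log T$ at almost every instance is the least cost of a certification schedule. Under rETH, polynomial-time planning loses a factor that is nearly linear in the dimension.

Theorems 1–3 are asymptotic, and we have not optimized the horizon at which they take effect. The hard instances have quasi-polynomially many actions in $d$. Useful finite-time guarantees, and feature spaces on which optimal schedules can be found efficiently, remain open directions.

---

**Organization of appendix.** Appendices A, B and C prove Theorems 1, 2 and 3, together with Lemmas 1–4. Appendix D proves Lemma 5, and Appendix E proves Theorem 4.

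## A Proof of Theorem 1

### A.1 Proof of Lemma 1

Given $\hat\omega$, the action sequence of line 3 is fixed. Hence $Z_E$ is Gaussian with variance one and mean
$$\langle\omega_E-\hat\omega,\ \omega-\hat\omega\rangle_W/R .$$
Cauchy–Schwarz gives the stated upper bound.

If $\omega\in E$, convexity and the minimality of $\omega_E$ give $\langle\omega_E-\hat\omega,\omega-\omega_E\rangle_W\ge0$. The mean is then at least $R$.

Let $k=\kappa$ in line 3 and $k=1$ in line 4. The matrix $W$ dominates $\lambda\ell$ times the corresponding design of the schedule. Feasibility therefore gives
$$R\ge\sqrt{2k\lambda\ell}\ge\sqrt{2k\ell}+\rho+2 .$$
The test passes with probability at most $\exp(-(R-\rho)^2/2)\le e^{-2}T^{-k}$. ∎

### A.2 Proof of Lemma 2

*Safety.* Condition on $\hat\omega$. If the schedule contains an unsafe action, consider the first one. A violation in line 3 or 4 requires its test to pass, since $\hat x$ also occurs in the schedule. By Lemma 1, this has probability at most $e^{-2}T^{-\kappa}$.

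In recovery, each estimated reward or cost has a centered Gaussian error of variance at most $1/(\epsilon\ell)^2$. Each one-sided error exceeds $\beta$ with probability at most $1/(2KT^{1+\kappa})$. Recovery therefore selects an unsafe action with probability at most $T^{-\kappa}/2$. Since $e^{-2}+1/2<1$, the policy is $\kappa$-safe.

*Consistency.* Fix a nondegenerate instance. There are $O(\ell^2)$ rounds before commitment. If $\hat x$ is not an optimal safe action, then $\omega$ lies in a member of $\mathcal E(\hat x)$. Line 4 thus commits incorrectly with probability at most $1/T$.

With probability at least $1-2/T$, all recovery errors are at most $\beta$ in absolute value. Since $\beta\to0$, recovery then selects an optimal safe action for large $T$. The expected regret after commitment is $O(1)$, and the total is $O(\ell^2)$.

None of these arguments uses the accuracy of $\hat\omega$, so they also cover the stated variant. ∎

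### A.3 Proof of Lemma 3

The coordinates of $\hat\omega-\omega$ have variance $O(\ell^{-1/2})$. Thus the event $G=\{\|\hat\omega-\omega\|\le\ell^{-1/5}\}$ fails with probability $o(\ell^{-2})$.

On $G$, for large $T$, we have $\hat\omega\in\Omega$, $\hat x=x^*$, and $|\Delta_{\hat\omega}(x)-\Delta_\omega(x)|\le2\ell^{-1/5}$ for all $x$. Since $\lambda\to1$, line 3 takes at most $2\ell^{11/10}$ rounds. Hence
$$\|\omega-\hat\omega\|_W\le\sqrt2\,\ell^{7/20}\le\rho/2 .$$
By Lemma 1, some test fails with probability at most $(K+\ell^{1/10})e^{-\rho^2/8}=o(\ell^{-2})$.

On $G$, the regret in line 3 is at most
$$\lambda\ell\,(c+2\ell^{-1/10})+O(\ell^{1/10}).$$
Line 1 contributes $O(\sqrt\ell)$. The rounds before commitment on the exceptional events contribute $o(1)$ in expectation. By Appendix A.2, the rounds after commitment contribute $O(1)$. ∎

### A.4 Completing the proof

The instance $\omega$ lies outside the closure of every member of $\mathcal E(x^*)$. Sufficiently long seed steps followed by $(x^*,0)$ therefore form a feasible schedule, so $c^*<\infty$.

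Fix $c>c^*$ and take a feasible schedule of cost below $c$. Multiply its durations by a factor slightly above one. All its distance inequalities become strict, and its cost stays below $c$. Distances and gaps are continuous near $\omega$, which gives the following fact.

> **(∗)** One fixed schedule is feasible, with cost bounded by a constant below $c$, throughout a neighborhood of $\omega$.

Rounding its durations up to multiples of $1/\ell$ preserves feasibility. For large $T$, the rounded schedule has permitted size and cost at most $c$. Apply Lemmas 2 and 3 and let $c\downarrow c^*$. ∎

## B Proof of Theorem 2

We may assume $c\ge0$. Let $G_T$ be the event that no violation occurs and $\operatorname{Regret}(T)\le c\ell$. By safety, it suffices to prove $\mathbb P_\omega(G_T)\to0$. Suppose this fails.

On $G_T$, actions other than $x^*$ are played at most $C\ell$ times, where $C=c/\Delta_{\min}$. For large $T$, the action $x^*$ is therefore played at least $T/2$ times.

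**A limiting record.** On $G_T$, record the following data:

- the actions $y_1,\dots,y_m$ in order of first play;
- for $i\le m$, the vector $\alpha_i$ of play counts, divided by $\ell$, just before the first play of $y_i$;
- the corresponding vector $\alpha_{m+1}$ at the horizon.

The count of $x^*$ is omitted from these vectors. Records thus lie in a finite disjoint union of compact cubes. By compactness, some record has the property that each of its neighborhoods $O$ satisfies
$$\limsup_T\ \mathbb P_\omega\big(G_T\cap\{\text{record}\in O\}\big)>0. \tag{1}$$

Fix this record. It is a limit of actual records. Hence $x^*=y_p$ for some $p$, the vectors $\alpha_i$ are nondecreasing, and $\alpha_i$ is supported on $y_1,\dots,y_{i-1}$. Also, $\sum_x\alpha_{m+1}(x)\Delta_\omega(x)\le c$. Put $H_i=\sum_x\alpha_i(x)xx^\top$.

**Change of measure.** With $A$ as in Definition 2, we claim that
$$\|\omega'-\omega\|_{H_i}^2\ge2\kappa\quad\text{for }\omega'\in U(y_i),\text{ provided }i\le p\text{ or }\omega'\in A, \tag{2}$$
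$$\|\omega'-\omega\|_{H_{m+1}}^2\ge2\quad\text{for }\omega'\in B(y,x^*)\cap A. \tag{3}$$

For (2), stop when $y_i$ is first selected, before its observation. The log-likelihood ratio of $\omega$ against $\omega'$ at that time is
$$L=\sum_t\Big(\tfrac12\|\mu_{\omega-\omega'}(X_t)\|^2+\langle\mu_{\omega-\omega'}(X_t),\xi_t\rangle\Big).$$
On the recorded order, plays of $x^*$ contribute nothing: either none has occurred, or $\omega'\in A$. The noise terms from the first $\lfloor C\ell\rfloor$ plays of other actions form a martingale of variance $O(\ell)$. By Doob's inequality, its maximum absolute value is $o(\ell)$ in probability.

Fix $\zeta>0$, put $h=\frac12\|\omega'-\omega\|^2_{H_i}+\zeta$, and take $O$ small in (1). Along a sequence of horizons, with probability at least some $p_0>0$, the action $y_i$ is played and $L\le h\ell$. Safety at $\omega'$ gives
$$T^{-\kappa}\ge\mathbb P_{\omega'}(y_i\text{ is played})=\mathbb E_\omega\big[e^{-L}\mathbf 1\{y_i\text{ is played}\}\big]\ge p_0T^{-h}.$$
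Thus $h\ge\kappa$, and letting $\zeta\downarrow0$ proves (2).

For (3), first suppose that $\omega'$ is nondegenerate. Then $x^*$ has a positive gap at $\omega'$. By consistency, it is played at least $T/2$ times with $\mathbb P_{\omega'}$-probability $o(T^{a-1})$ for every $a>0$. The same argument, applied at the horizon to this event, proves (3).

No hyperplane $\{\langle\gamma',x\rangle=\tau\}$ contains $A$, because $\omega\in A$ is nondegenerate. Nondegenerate instances are therefore dense in $B(y,x^*)\cap A$, and (3) follows in general by continuity.

**Constructing a schedule.** For $i=1,\dots,m$, append $(y_i,0)$ if $i\ne p$, and append $(x^*,M)$ if $i=p$. Follow this step with steps realizing the increment $\alpha_{i+1}-\alpha_i$. The cost is at most $c$. The design before the first occurrence of $y_i$ is $H_i$ when $i\le p$, and $H_i+Mx^*x^{*\top}$ when $i>p$.

For any set $E$ listed in Definition 2 and any $H\succeq0$,
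$$\lim_{M\to\infty}\operatorname{dist}_{H+Mx^*x^{*\top}}(\omega,E)\ge\operatorname{dist}_H(\omega,E\cap A). \tag{4}$$
Indeed, if the limit is finite, near-minimizers have a limit point in $\overline E\cap A$, since $\Omega$ is bounded. Regularity supplies a point of $E\cap A$. Since $E$ is open and convex, the segment between these points lies in $E\cap A$, except possibly at the limit point. This proves (4).

Note that $U(x^*)\cap A=\emptyset$. By (2)–(4), for every $\zeta>0$ and sufficiently large $M$, multiplying all durations by $1+\zeta$ gives a feasible schedule. Hence $c^*\le(1+\zeta)c$ for all $\zeta>0$, a contradiction. ∎

## C Proof of Theorem 3

**Proof of Lemma 4.** After $(y,t(y))$ is appended, $V\succeq t(y)yy^\top$ holds from then on. The loop therefore appends each action at most once. At termination, every certified $y$ satisfies $t(y)yy^\top\preceq V$.

Let $(x_j,t_j)_j$ be a feasible schedule as in the statement. Then $\sum_jt_j/t(x_j)\le1$. If the final greedy design $V$ certifies $x_1,\dots,x_i$, then
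$$V_i=\sum_{j\le i}\frac{t_j}{t(x_j)}\,t(x_j)x_jx_j^\top\preceq V,$$
so $V$ also certifies $x_{i+1}$. By induction, $V$ certifies $x^*$ and dominates the final design of that schedule. The greedy output is therefore feasible.

For the cost, let $V'$ be the current design with the loop step for $x^*$ removed, if there is one. Since $V'\preceq V$, each of the other $k$ loop steps at least doubles $\det V'$. Initially $V'\succeq(b\epsilon^2/\Delta_{\max})I$, and finally $\operatorname{tr}V'\le(d+k)b/\Delta_{\min}$. Thus
$$2^k\le\big((1+k/d)\chi\big)^d .$$
Using $\log_2(1+u)\le1+u/2$, we get $k\le d(2+2\log_2\chi)$. The cost is at most $(d+k)b$. ∎

**Proof of Theorem 3.** A run has at most $K$ loop steps. Each needs at most $K$ distance computations, as does the final check. Safety and consistency follow from Lemma 2.

Fix $c>c^*$ and use the schedule in (∗). For large $T$, its duration on $x^*$ is at most $M/2$, and the budget grid contains some $b\in[2c,4c]$. At that budget the greedy output is feasible. Its size is $M+O(1)\le\ell^{1/10}$, uniformly near $\omega$.

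The planner therefore returns a schedule of cost at most $4cd(3+2\log_2\hat\chi)$, where $\hat\chi$ is the value of $\chi$ at $\hat\omega$. For $\hat\omega$ close to $\omega$, this is at most $8cd\log_2(3\chi)$. Apply Lemma 3 and let $c\downarrow c^*$. ∎

## D Proof of Lemma 5

We use the quasi-linear PCP theorem (Ben-Sasson & Sudan, 2008; Dinur, 2007) in its standard bounded-degree form:

> There are constants $\Lambda,c_0>0$, a fixed finite alphabet, and a polynomial-time reduction from 3-CNF formulas with $n$ clauses to binary constraint systems on loop-free graphs of maximum degree at most $\Lambda$. The graph has $N$ vertices, with $n\le N\le n\operatorname{polylog}n$. Satisfiable formulas give satisfiable systems. For unsatisfiable formulas, every assignment violates at least $c_0N$ edges.

**Blocks and labels.** Place the vertices independently and uniformly into $q=\lceil\sqrt N\rceil$ blocks. With probability $1-o(1)$, every block has at most $2q$ vertices.

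Let $s=\lceil\log N\rceil$. If $2\Lambda s$ edges join a given pair of blocks, possibly equal, then $s$ of them form a matching. This has probability at most
$$\frac{(\Lambda N/2)^s}{s!}\Big(\frac2{q^2}\Big)^s\le\frac{\Lambda^s}{s!}=o(q^{-2}).$$
So, with probability $1-o(1)$, fewer than $2\Lambda s$ edges join each pair. Abort if either property fails.

A *label* is a block together with an assignment to its vertices. There are $L=2^{O(q)}$ labels. Two labels of distinct blocks *conflict* if together they violate an edge between those blocks. For an unsatisfiable formula, every assignment has conflicts in at least $c_0N/(2\Lambda s)-q$ pairs of distinct blocks. Hence, for $\zeta=c_1/\log N$ with a suitable constant $c_1>0$,

> **(∗∗)** every choice of one label per block has at least $3\zeta q^2$ conflicting ordered pairs.

Set
$$D=2^{\lceil N^{1/5}\rceil},\qquad r=\lceil3\zeta^{-2}\log^2D\rceil .$$
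A set of labels *answers* a tuple in $[q]^r$ if it has a conflict-free subset with exactly one label from each block appearing in the tuple.

**Claim.** *Under (∗∗), a set $\mathcal L$ of fewer than $D$ labels answers at most half of all tuples.*

*Proof.* Given a conflict-free $I\subseteq\mathcal L$, start with $P=\mathcal L$ and $F=\emptyset$. Write $P_j$ for the labels of block $j$ in $P$. Repeat the following while at least $(1-\zeta)q$ of the sets $P_j$ are nonempty.

Let $p_j(v)$ be the fraction of $P_j$ that conflicts with $v$, with $p_j(v)=0$ if $P_j$ is empty. Consider independent uniform labels from the nonempty $P_j$, and arbitrary labels for the other blocks. At most $2\zeta q^2$ ordered pairs involve those other blocks. By (∗∗), at least $\zeta q^2$ conflicts remain. Averaging shows that some $v\in P$ has $\sum_jp_j(v)\ge\zeta q$. Select the first such $v$ in a fixed order.

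- If $v\notin I$, delete $v$ from $P$.
- If $v\in I$, add $v$ to $F$ and delete from $P$ all labels that conflict with $v$.

Each iteration shrinks $P$ and preserves $I\subseteq P$. The nonnegative potential $\sum_j\log(1+|P_j|)$ starts at no more than $q\log D$. An iteration of the second kind lowers it by at least
$$\sum_j p_j(v)\frac{|P_j|}{1+|P_j|}\ge\frac{\zeta q}2 .$$
Therefore $|F|\le2\zeta^{-1}\log D$.

The final $F$ determines the whole run, because a selected label belongs to $I$ exactly when it belongs to $F$. There are thus at most $D^{2\zeta^{-1}\log D}$ possible final sets $P$. Each meets fewer than $(1-\zeta)q$ blocks. An answered tuple has all its entries among the blocks met by one of these sets. The fraction of answered tuples is consequently at most
$$D^{2\zeta^{-1}\log D}e^{-\zeta r}\le\tfrac12 .\qquad\blacksquare$$

**Encoding labels.** Let $p=\lceil\log_2L\rceil+2$. Independently for each label $v$, let $Q(v)$ be the set of values of $p$ independent uniform draws from $[D]$. Define $\mathcal L(S)=\{v:Q(v)\subseteq S\}$. The probability that some $S$ with $|S|\le D/2$ has $|\mathcal L(S)|\ge D$ is at most
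$$2^DL^D2^{-pD}\le2^{-D}.$$

**The requirements.** Draw $2D$ independent uniform tuples from $[q]^r$. Each tuple defines one requirement. Its terms are the sets $\bigcup_{v\in I}Q(v)$, where $I$ is conflict-free and consists of exactly one label from each block in the tuple.

Suppose the formula is satisfiable. The $q$ labels of a satisfying assignment are conflict-free, and the union of their codes satisfies every requirement. Its size is at most $w=qp=O(N)=O(\log^5D)$.

Suppose it is unsatisfiable. If $S$ satisfies a requirement, then $\mathcal L(S)$ answers the corresponding tuple. Condition on the good encoding event. By the claim, a fixed $S$ with $|S|\le D/2$ satisfies all requirements with probability at most $2^{-2D}$. A union bound over $S$ gives failure probability at most $2^{-D}$.

Finally, the number of terms is at most
$$2DL^r=\exp\big(O(N^{9/10}\log^2N)\big).$$
This is both $2^{o(n)}$ and $\exp(O(\log^5D))$, and the running time is polynomial in this bound. ∎

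## E Proof of Theorem 4

### E.1 Environment description

Take the output of Lemma 5, with $D$ large. Let $d=3D$, and denote the standard basis by $e_1,\dots,e_D,f_1,\dots,f_{2D}$. Set $\tau=d^{-6}$. The actions are:

- the *seeds* $0$, $\tau e_u$ and $\tau f_j$;
- for each term $P$ of requirement $j$, two *probes* $d^{-2}\sum_{u\in P}e_u\pm d^{-3}f_j$;
- the *target* $x^*=d^{-1}\sum_jf_j$.

The instance is $\theta=f_1/2$, $\gamma=0$. All actions are safe, the target is the unique optimum, and all other gaps lie in $[1/(4d),1/d]$. Thus $\epsilon=d^{-6}$ and $\chi\le4d^{12}$. Also, $K=2^{o(n)}$.

The instance is regular. For a probe $y$, the set $U(y)$ meets $A$, because $y$ has a component longer than $\tau$ orthogonal to $x^*$. The closure of $U(x^*)$ misses $A$. So does the closure of each $B(y,x^*)$, because $\|y\|<1/(2d)=\langle\theta,x^*\rangle$.

We use $d$ alternative instances, all with the same $\theta$:

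| Cost parameter | Becomes unsafe | Other actions whose mean changes |
|---|---|---|
| $2d^{-4}e_u$ | every probe whose term contains $u$ | the seed $\tau e_u$, by $2d^{-10}$ |
| $2d^{-5}f_j$ | the target | the seed $\tau f_j$, by $2d^{-11}$, and the probes of requirement $j$ |

### E.2 Proof of part (a)

**A small satisfying set gives a cheap schedule.** By Cauchy–Schwarz, $V\succ0$ certifies $x$ whenever $x^\top V^{-1}x\le\tau^2/2$.

Suppose $S$ satisfies all requirements and $|S|\le w$. Give duration $4wd^{20}$ to each seed $\tau e_u$ with $u\in S$, and duration $4d^{18}$ to every other nonzero seed. The design is diagonal, with entries $4wd^8$ and $4d^6$, respectively. A probe whose term lies in $S$ is then certified, since
$$x^\top V^{-1}x\le\frac{wd^{-4}}{4wd^8}+\frac{d^{-6}}{4d^6}=\frac{\tau^2}2 .$$

For each requirement $j$, choose such a term and give each of its two probes duration $d^{17}$. The cross terms cancel, so this adds at least $2d^{11}f_jf_j^\top$ to the design. The target is now certified, since
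$$x^{*\top}V^{-1}x^*\le\frac{2D\,d^{-2}}{2d^{11}}\le\frac{\tau^2}2 .$$
Append $(x^*,0)$.

Every instance in $B(y,x^*)$ has $\|\theta'-\theta\|\ge1/(8d)$, and $V\succeq4d^6I$. Together with $\kappa=1$, this verifies (O). The total duration is at most $6w^2d^{20}$, so the schedule has cost at most $6w^2d^{19}$. In particular,
$$c^*\le6w^2d^{19}. \tag{5}$$

**A cheap schedule gives a satisfying set.** Suppose a feasible schedule spends total duration at most $Dd^{20}/4$ on suboptimal actions. Let $S$ consist of those $u$ whose seed receives duration at least $d^{20}/2$. Then $|S|\le D/2$.

Apply (S) at the first occurrence of the target, using the alternative $2d^{-5}f_j$. If no probe of requirement $j$ came earlier, the seed $\tau f_j$ would need duration at least $d^{22}/2$, which is impossible. So such a probe occurs.

For each $u$ in its term, apply (S) at the first probe whose term contains $u$, using the alternative $2d^{-4}e_u$. This shows that $u\in S$. Hence $S$ satisfies all requirements. If no such set exists, then
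$$c^*\ge Dd^{19}/16. \tag{6}$$

The ratio of (6) to (5) is $D/(96w^2)$, which is at least a constant times $d/\log^{10}d$. An approximation within $d/\log^{11}d$ would decide 3-SAT in randomized time $2^{o(n)}$, contradicting rETH. ∎

### E.3 Proof of part (b)

Let $T=Kd^{22}$. Call a problem *positive* if a set of size at most $w$ satisfies all its requirements.

**A good policy exists on positive problems.** Run the variant in Lemma 2 with the guess $\hat\omega=(f_1/2,0)$ and the schedule constructed for (5). This policy is $1$-safe and consistent on $\Omega$.

At the true instance every test statistic has mean zero, so each test fails with probability at most $T^{-2}$. There are at most $2K$ tests and $3d$ schedule steps, and $\lambda\le9$. The expected regret is therefore at most
$$54w^2d^{19}\ell+3+2K/T\le60w^2d^{19}\ell. \tag{7}$$

**Any safe learner with small regret reveals a satisfying set.** Put $m=\lfloor d^{20}\ell/8\rfloor$, and define two kinds of events:

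- $\mathcal B_u$: a probe whose term contains $u$ is played when $\tau e_u$ has been played at most $m$ times.
- $\mathcal B'_j$: the target is played before any probe of requirement $j$, and when $\tau f_j$ has been played at most $d^2m$ times.

Generate an independent sequence of observations for each action in advance. The event $\mathcal B_u$ is decided no later than the first selection of a probe containing $u$. It depends only on the first $m$ cost observations of $\tau e_u$ and on variables whose law is unchanged under the alternative $2d^{-4}e_u$.

Under that alternative, the event has probability at most $1/T$ by safety. The likelihood ratio of those $m$ observations has second moment $\exp(4md^{-20})\le\sqrt T$. Cauchy–Schwarz gives
$$\mathbb P_\omega(\mathcal B_u)\le\big(T^{-1}\sqrt T\big)^{1/2}=T^{-1/4}.$$
The alternative $2d^{-5}f_j$ gives the same bound for $\mathcal B'_j$. The union of all these events has probability at most $dT^{-1/4}=o(1)$.

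Suppose the learner's expected regret is at most $Dm/(32d)$. By Markov's inequality, with probability at least $3/4$ it makes at most $Dm/2$ suboptimal plays. Since $Dm/2<T$, it then plays the target, and
$$S=\{u:\ \tau e_u\text{ is played more than }m\text{ times}\}$$
has size at most $D/2$. Outside the events $\mathcal B'_j$, it plays a probe of every requirement. Outside the events $\mathcal B_u$, the terms of those probes lie in $S$. Thus, with probability at least $3/4-o(1)$, the set $S$ has size at most $D/2$ and satisfies every requirement.

**Conclusion.** Suppose a polynomial-time safe learner had this regret bound on every sufficiently large positive problem. Given a formula, apply Lemma 5 and simulate the learner. Accept exactly when the resulting $S$ has size at most $D/2$ and satisfies all requirements.

The learner reads only polynomially many bits of its observations, so the Gaussian noise can be simulated with negligible error. The procedure takes time $\operatorname{poly}(K,T)=2^{o(n)}$. It accepts satisfiable formulas with probability at least $3/4-o(1)$ and unsatisfiable formulas with probability $o(1)$. This contradicts rETH.

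The learner therefore has expected regret above $Dm/(32d)$ on positive problems with arbitrarily large $d$. Dividing by (7) gives a ratio of at least a constant times $d/w^2$, which exceeds $d/\log^{11}d$ for large $d$. ∎
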